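# On the foresight of undersampled scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known sample size estimates for multistage stochastic programs require many samples at every node of the scenario tree. We ask what the sample average approximation method computes when there are only a few. For independent conditional sampling, finite decision sets and sub-Gaussian costs, its expected optimal value is at least that of the true problem with $k$ stages of foresight, up to an error in which the *product* of $k+1$ consecutive branching numbers acts as the sample size. The data may be arbitrarily dependent, and the bound is sharp up to an absolute constant for all branching numbers. For convex 1-Lipschitz problems with unit ramp constraints, $T$ stages and $N\geqslant2$ children per node, the worst-case bias is $\log_NT+O(1)$. If the data are stagewise independent and all nodes of a stage share one sample, it is of order $T/\sqrt N$.

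*Keywords:* Stochastic programming; Sample average approximation; Conditional sampling; Information relaxation; Exponential bounds

## 1. Introduction

A $T$-stage stochastic program can be written as

$$v:=\inf_\pi\ \mathbb E[F(\pi(\xi),\xi)].\tag{1}$$

Here $\xi=(\xi_1,\dots,\xi_T)$ is the data process and $F(x,\xi)$ is the total cost of the decisions $x=(x_1,\dots,x_{T-1})$. The policy $\pi$ selects $x_t\in\mathscr X_t\subset\mathbb R^{n_t}$ as a function of the history $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$. The sample average approximation (SAA) method replaces $\xi$ by a tree in which each node of stage $t$ has $N_t$ children, drawn by conditional sampling. The resulting optimal value $\hat v$ satisfies $\mathbb E[\hat v]\leqslant v$ (see [16]).

For $T=3$ and stagewise independent data, Shapiro [17] showed that

$$N_1=N_2\geqslant\frac{O(1)\sigma^2}{\varepsilon^2}\left[(n_1+n_2)\log\frac{DL}{\varepsilon}+\log\frac{O(1)}{\alpha}\right]\tag{2}$$

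yields an $\varepsilon$-optimal first-stage decision with probability at least $1-\alpha$, where $D$, $L$ and $\sigma$ are diameter, Lipschitz and sub-Gaussian constants. His estimate is the same whether each node receives a fresh sample (*independent sampling*) or all nodes of a stage share one (*identical sampling*). Comparable lower bounds are given in [12]. Later estimates treat heavy tails [8], general nested expectations [15] and the nested distance [11]. In all of them, as in sparse sampling for Markov decision processes [9], every $N_t$ must grow as $\varepsilon$ decreases. But the number of scenarios is $N_1\cdots N_{T-1}$, so a tree with many stages can afford only a few children per node.

What does such an undersampled tree compute? Without any branching it computes the value of the problem with perfect foresight (the error of unbranched approximations is studied in [10]). With two children per node the optimizer still sees the whole tree, and could conceivably exploit all of the future. The following example suggests a limit.

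**Example 1.** Let $\xi_2,\dots,\xi_T$ be independent standard normal variables, $\mathscr X_t:=\{-1,1\}$, $N_t\equiv N$, and $F(x,\xi):=\sum_{t=1}^{T-k-1}x_t\xi_{t+k+1}$. The optimal value is zero, even for a decision maker who sees $k$ stages ahead. Under independent sampling, $x_t$ faces an average of $N^{k+1}$ independent copies of $\xi_{t+k+1}$. Each term therefore contributes $-N^{-(k+1)/2}\,\mathbb E|\xi_2|$ to $\mathbb E[\hat v]$. Under identical sampling there are only $N$ different copies, and each term contributes $-N^{-1/2}\,\mathbb E|\xi_2|$ regardless of $k$.

Our purpose is to show that this geometric decay needs neither separable costs nor stagewise independent data. Let $v_k$ be the optimal value of (1) when $x_t$ may depend on $\xi_{[t+k]}$. Suppose that $F$ takes values in $[0,1]$, that there are at most $K$ choices per stage, and that $N_t\equiv N$. Under independent sampling, a special case of Theorem 1 is

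$$v_k-\sqrt{\frac{T\log K}{2N^{k+1}}}\ \leqslant\ \mathbb E[\hat v]\ \leqslant\ v,\qquad k=0,1,\dots\tag{3}$$

Thus, up to an error $\varepsilon$, seeing an entire binary tree is worth no more than seeing about $\log_2(T\varepsilon^{-2}\log K)$ stages of the true future. Theorem 2 gives the corresponding extension of (2) for Lipschitz sub-Gaussian costs. Theorem 3 finds the worst-case bias, to within an additive constant, for convex problems with ramp constraints. We know of no earlier bounds of this kind for bounded branching. They do not follow from (2) by merging stages, because the $N^{k+1}$ paths leaving a node share their initial segments and are not an independent sample.

The proofs are self-contained, but several ideas are borrowed. Problems with foresight are information relaxations in the sense of [2]. The multiplicative decomposition in the Appendix is of the type used by Jamshidian [6], and the soft maximum is a standard potential in online learning [4]. Section 4 uses the nonanticipativity multipliers of [13]. Theorem 1 was suggested by the principle that a choice among $K$ alternatives carries at most $\log K$ units of information about a sample, to be shared among its members [3,14].

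## 2. Scenario trees and problems with foresight

Throughout, $T\geqslant2$, the vector $\xi_1$ is deterministic, and $\xi_2,\dots,\xi_T$ have an arbitrary joint distribution. The sets $\mathscr X_t$ are nonempty and compact. The function $F$ is continuous in $x$ and Borel in $\xi$, and $\mathbb E\sup_x|F(x,\xi)|<\infty$. Policies are Borel, and we write $F^\pi:=F(\pi(\xi),\xi)$.

A decision at stage $T$, if present, is minimized out in $F$. Convex constraints $x_t\in\mathscr X_t(x_{t-1},\xi_t)\subset\mathscr X_t$ with relatively complete recourse can be absorbed into $F$ by projecting the decisions successively onto their feasible sets. All assumptions then refer to the composed cost.

Each node of stage $t$ has $N_t\geqslant1$ children. Unless stated otherwise, sampling is independent. This means that, given the first $t$ stages of the tree, the data at the nodes of stage $t+1$ are independent, and each has the conditional distribution of $\xi_{t+1}$ given the history of its parent. As in [17], the SAA problem assigns one decision to every node of stages $1,\dots,T-1$ and minimizes the average of $F$ over the scenarios. Nodes with equal data are not merged. Every scenario is distributed as $\xi$ and every policy gives feasible decisions on the tree, whence $\mathbb E[\hat v]\leqslant v$.

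A *foresight schedule* is a nondecreasing map $\tau:\{1,\dots,T-1\}\to\{1,\dots,T\}$ with $\tau(t)\geqslant t$. Let $\Pi_\tau$ be the set of policies in which $x_t$ is a function of $\xi_{[\tau(t)]}$, and put

$$v_\tau:=\inf_{\pi\in\Pi_\tau}\mathbb E[F^\pi],\qquad M_t:=N_tN_{t+1}\cdots N_{\tau(t)},\tag{4}$$

with the convention $N_T:=\infty$. If $\tau(t)<T$, then $M_t$ counts the descendants of a stage-$t$ node at the first stage that the schedule hides from it. The value $v_k$ corresponds to $\tau(t)=\min\{t+k,T\}$. The SAA problem does not involve $\tau$, so we are free to choose the schedule that gives the best bound.

We use the following assumption.

(A1) There is $\sigma>0$ such that $\mathbb E\exp\{\lambda(F^\pi-\mathbb E[F^\pi])\}\leqslant\exp\{\sigma^2\lambda^2/2\}$ for all $\pi\in\Pi_\tau$ and $\lambda\in\mathbb R$.

By Hoeffding's lemma [5], (A1) holds for every $\tau$ if $F$ takes values in an interval of length $2\sigma$.

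## 3. Sample size estimates with foresight

The basic estimate bounds the moment generating function of $\hat v$.

**Theorem 1.** *Suppose that sampling is independent and that each $\mathscr X_t$ is finite, with $K_t$ elements. For a foresight schedule $\tau$ put*

$$\kappa:=\sum_{t=1}^{T-1}\frac{\log K_t}{M_t}.$$

*Then for every $\lambda>0$,*

$$\frac1{N_1}\log\mathbb E\big[e^{-\lambda N_1\hat v}\big]\leqslant\kappa+\sup_{\pi\in\Pi_\tau}\log\mathbb E\big[e^{-\lambda F^\pi}\big].\tag{5}$$

*If* (A1) *holds, then*

$$\mathbb E[\hat v]\geqslant v_\tau-\sigma\sqrt{2\kappa},\tag{6}$$

*and for every $\varepsilon>0$,*

$$\mathbb P\{\hat v\leqslant v_\tau-\varepsilon\}\leqslant\exp\left\{-N_1\left(\frac{\varepsilon^2}{2\sigma^2}-\kappa\right)\right\}.\tag{7}$$

The proof is in the Appendix. Taking $\sigma=1/2$ in (6) gives (3). The next example shows that (6) is sharp for all branching numbers and all schedules.

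**Example 2.** Fix $\tau$, $\sigma$, the $N_t$ and the $K_t$, with $\kappa>0$, and let $\mathscr X_t:=\{1,\dots,K_t\}$. Below, $t$ runs over the stages with $\tau(t)<T$. Let $Z_t\in\mathbb R^{K_t}$ be independent standard normal vectors, and let $\xi_s$ consist of those $Z_t$ for which $\tau(t)=s-1$. Put

$$F(x,\xi):=\sum_t\sigma_tZ_t(x_t),\qquad \sigma_t\geqslant0,\quad\sum_t\sigma_t^2=\sigma^2.$$

If $\pi\in\Pi_\tau$, then, given $\xi_{[s-1]}$, the coordinates $Z_t(\pi_t)$ with $\tau(t)=s-1$ are independent and standard normal. Hence $F^\pi\sim N(0,\sigma^2)$, so (A1) holds and $v_\tau=0$.

The SAA problem separates by nodes. A stage-$t$ node selects the smallest coordinate of an average of $M_t$ independent copies of $Z_t$. Writing $m(K)$ for the expected maximum of $K$ independent standard normal variables, we get $\mathbb E[\hat v]=-\sum_t\sigma_tm(K_t)/\sqrt{M_t}$. With $\sigma_t$ proportional to $m(K_t)/\sqrt{M_t}$ this gives

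$$v_\tau-\mathbb E[\hat v]=\sigma\left(\sum_t\frac{m(K_t)^2}{M_t}\right)^{1/2}.$$

The ratio $m(K)^2/(2\log K)$ is positive for $K\geqslant2$ and tends to one. Thus (6) is attained up to an absolute factor, and its constant $\sqrt2$ cannot be reduced.

We now turn to continuous decisions and to the quality of the first-stage solution. Assume further that:

(A2) Each $\mathscr X_t$ has diameter at most $D$.

(A3) There is $L>0$ such that $|F(x,\xi)-F(x',\xi)|\leqslant L\max_t\|x_t-x'_t\|$ for all $x$, $x'$ and $\xi$.

Let $\tau(1)=1$, so that $M_1=N_1$. Denote by $f(x_1)$, $f_\tau(x_1)$ and $\hat f(x_1)$ the values of $v$, $v_\tau$ and $\hat v$ when the first decision is fixed at $x_1$. The quantity

$$\gamma_\tau:=\sup_{x_1\in\mathscr X_1}\,[f(x_1)-f_\tau(x_1)]$$

is the value of the foresight $\tau$. It depends only on the true problem.

Put $\nu:=\varepsilon/(8L)$ and choose a maximal $\nu$-separated subset $\mathscr X'_t$ of each $\mathscr X_t$. Comparing volumes shows that it has $K_t\leqslant(1+16DL/\varepsilon)^{n_t}$ points. Define $\kappa$ with these $K_t$. For $\bar x\in\mathscr X'_1$, let $\hat f'(\bar x)$ be the SAA value of the problem with decision sets $\{\bar x\},\mathscr X'_2,\dots,\mathscr X'_{T-1}$. The value of that problem with foresight $\tau$ is at least $f_\tau(\bar x)$. Applying (7) to each of these $K_1$ problems and adding the probabilities, we obtain

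$$\mathbb P\left\{\hat f'(\bar x)\leqslant f_\tau(\bar x)-\frac\varepsilon8\ \text{ for some }\bar x\in\mathscr X'_1\right\}\leqslant\exp\left\{-N_1\left(\frac{\varepsilon^2}{128\sigma^2}-\kappa\right)\right\}.\tag{8}$$

Given $x_1$, let $\bar x$ be a nearest point of $\mathscr X'_1$. Rounding all decisions on the tree gives $\hat f(x_1)\geqslant\hat f'(\bar x)-L\nu$, and (A3) also gives $f_\tau(\bar x)\geqslant f_\tau(x_1)-L\nu$. Outside the event in (8), therefore,

$$\hat f(x_1)\geqslant f_\tau(x_1)-3\varepsilon/8,\qquad\forall x_1\in\mathscr X_1.\tag{9}$$

For the opposite direction, fix a policy $\pi$ without foresight. The average of $F^\pi$ over the tree is at least $\hat v$, and it is the mean of $N_1$ independent subtree averages. By Jensen's inequality, each of these satisfies the bound in (A1). Applying Chernoff's bound and letting $\mathbb E[F^\pi]\downarrow v$ gives

$$\mathbb P\{\hat v>v+\varepsilon/8\}\leqslant\exp\{-N_1\varepsilon^2/(128\sigma^2)\}.\tag{10}$$

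If neither of the events in (8) and (10) occurs and $\hat f(\hat x_1)\leqslant\hat v+\varepsilon/2$, then by (9),

$$f(\hat x_1)\leqslant f_\tau(\hat x_1)+\gamma_\tau\leqslant\hat v+7\varepsilon/8+\gamma_\tau\leqslant v+\varepsilon+\gamma_\tau.$$

We have proved the following.

**Theorem 2.** *Suppose that sampling is independent, that $\tau$ is a foresight schedule with $\tau(1)=1$, and that* (A1)–(A3) *hold. Let $\varepsilon>0$, $\alpha\in(0,1)$ and*

$$\log\left(1+\frac{16DL}{\varepsilon}\right)\sum_{t=1}^{T-1}\frac{n_t}{N_t\cdots N_{\tau(t)}}+\frac{\log(2/\alpha)}{N_1}\leqslant\frac{\varepsilon^2}{128\sigma^2}.\tag{11}$$

*Then, with probability at least $1-\alpha$, every $\varepsilon/2$-optimal first-stage solution of the SAA problem is $(\varepsilon+\gamma_\tau)$-optimal for the true problem.*

For $\tau(t)=t$ we have $\gamma_\tau=0$, and (11) is an estimate of the type (2) for dependent data.

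At the other extreme, take $N_t=2$ and $\tau(t)=\min\{t+k,T\}$ for $t\geqslant2$. Keep $\varepsilon,\alpha,\sigma,D,L$ and a bound on the $n_t$ fixed. Then (11) holds with $k=\log_2T+O(1)$ and with $N_1$ independent of $T$. If $k$ stages of foresight are worth $O(k/T)$, the additional error $\gamma_\tau$ is $O(T^{-1}\log T)$. The next section treats a class of problems in which foresight has such a small relative value.

## 4. Problems with ramp constraints

Suppose that a level $y_t\in\mathbb R^n$, such as a production rate or the content of a reservoir, can change by at most one unit per stage. That is, $\mathscr X_t$ is the Euclidean unit ball, $y_t:=x_1+\dots+x_t$, and $F(x,\xi)=\Phi(y,\xi)$. We assume that

$$|\Phi(y,\xi)-\Phi(y',\xi)|\leqslant\max_t\|y_t-y'_t\|,\qquad\forall y,y'\in(\mathbb R^n)^{T-1},\tag{12}$$

and call this a *ramp problem*. It is *convex* if $\Phi(\cdot,\xi)$ is convex. The cost may depend on the whole trajectory, and the decisions can change it by an amount of order $T$.

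A policy with $k$ stages of foresight becomes implementable if it stays idle for $k$ stages and then executes each decision $k$ stages late. This moves each $y_t$ by at most $k$, so

$$v\leqslant v_k+k.\tag{13}$$

Let $N_t\equiv N\geqslant2$. Theorem 1 already shows that the bias is at most logarithmic in $T$. Subtracting $\Phi(0,\xi)$ from the cost leaves the bias unchanged and gives (A1) with $\sigma=T$. The unit ball has a $(1/T)$-net with at most $(3T)^n$ points, and rounding all decisions to it changes $F$ by at most one. By (6) and (13), the bias is at most $k+1+(2nT^3\log(3T)/N^{k+1})^{1/2}$. Choosing the least $k$ that makes the last term at most one, we find that every ramp problem satisfies

$$v-\mathbb E[\hat v]\leqslant\log_N\big(2nT^3\log(3T)\big)+2.\tag{14}$$

In the convex case the dimension disappears and the leading term can be found exactly.

**Theorem 3.** *Let $T\geqslant2$ and $N_t\equiv N\geqslant2$.*

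(i) *Under independent sampling, the supremum $b(T,N)$ of $v-\mathbb E[\hat v]$ over convex ramp problems, of any dimension and with any data process, satisfies*

$$\log_NT-6\leqslant b(T,N)\leqslant\log_NT+3.$$

(ii) *Under identical sampling, the supremum $b_{\rm id}(T,N)$ over convex ramp problems with stagewise independent data satisfies*

$$\frac{T-1}{\sqrt{3N}}\leqslant b_{\rm id}(T,N)\leqslant\frac{T-1}{\sqrt N}.$$

*Both lower bounds hold already for $n=1$, costs linear in $y$, and stagewise independent data.*

**Proof.** *Upper bound in* (i). Convolution in $y$ with a smooth density of small support preserves convexity and (12), and changes $\Phi$ by an arbitrarily small amount uniformly. We may therefore assume that $\Phi(\cdot,\xi)$ is continuously differentiable.

Fix $k\geqslant0$. The policies with $k$ stages of foresight form a closed bounded convex subset of $L_2$, on which the expected cost is convex and continuous. Hence an optimal policy $\pi$ exists. Let $\mu_t$ be the gradient of $\Phi$ with respect to $y_t$ along $\pi$. The gradient of $F$ with respect to $x_t$ is then $G_t:=\mu_t+\dots+\mu_{T-1}$, and we set $G_T:=0$. By (12), $\sum_t\|\mu_t\|\leqslant1$ and $\|G_t\|\leqslant1$.

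Write $\mathbb E_s$ for conditional expectation given $\xi_{[\min\{s,T\}]}$, and put $\eta_t:=G_t-\mathbb E_{t+k}G_t$. By the first-order optimality condition, $\pi_t$ minimizes $\mathbb E\langle G_t,\cdot\rangle$ over the admissible decision rules. Thus $\mathbb E\langle G_t,\pi_t\rangle=-\mathbb E\|\mathbb E_{t+k}G_t\|$. By convexity, for every feasible $x$,

$$F(x,\xi)\geqslant\Big[F^\pi-\sum_t\big(\langle G_t,\pi_t\rangle+\|\mathbb E_{t+k}G_t\|\big)\Big]+\sum_t\langle\eta_t,x_t\rangle.$$

The bracket does not involve $x$ and has expectation $v_k$. Let $\hat\eta_t$ be the average of $\eta_t$ over the scenarios through a fixed node of stage $t$. Averaging over the tree, minimizing and taking expectations gives

$$\mathbb E[\hat v]\geqslant v_k-\sum_t\mathbb E\|\hat\eta_t\|.\tag{15}$$

Now $\eta_t=\sum_{j>k}d_{t,j}$, where $d_{t,j}:=\mathbb E_{t+j}G_t-\mathbb E_{t+j-1}G_t$ vanishes for $t+j>T$. In $\hat\eta_t$, the term $d_{t,j}$ is averaged over $N^j$ nodes of stage $t+j$. Given the earlier stages of the tree, its values at these nodes are independent with mean zero. All the summands are therefore orthogonal, and

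$$\mathbb E\|\hat\eta_t\|^2=\sum_{j>k}N^{-j}\,\mathbb E\|d_{t,j}\|^2.\tag{16}$$

We have $\mathbb E\|d_{t,j}\|^2=\mathbb E\|\mathbb E_{t+j}G_t\|^2-\mathbb E\|\mathbb E_{t+j-1}G_t\|^2$. Sum this over $t$, shift the index in the negative terms, and use $G_T=0$. For each $j$ we obtain

$$\sum_t\mathbb E\|d_{t,j}\|^2\leqslant\sum_t\mathbb E\Big[\|\mathbb E_{t+j}G_t\|^2-\|\mathbb E_{t+j}G_{t+1}\|^2\Big]\leqslant2\sum_t\mathbb E\|\mu_t\|\leqslant2.$$

Together with (13), (15), (16) and the Cauchy–Schwarz inequality, this yields

$$v-\mathbb E[\hat v]\leqslant k+\sqrt{\frac{2T}{N^k(N-1)}}.$$

Taking $k=\lceil\log_NT\rceil$ gives the upper bound.

*Lower bound in* (i). We use a price that jumps once, at a uniformly distributed time. Let $\xi_2,\dots,\xi_T$ be independent and symmetric on $\{-1,0,1\}$, with $\mathbb P(\xi_s\neq0)=1/(T-s+1)$. The first index $\theta\geqslant2$ with $\xi_\theta\neq0$ is uniform on $\{2,\dots,T\}$. Put $\zeta:=\xi_\theta$ and $\Phi(y,\xi):=-\zeta y_{T-1}$, so that $F=-\zeta\sum_tx_t$.

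From the jump onward, each decision gains one unit in both the true and the SAA problem. Before the jump, it gains nothing on average in the true problem. In the SAA problem it gains $|\hat\zeta|$, where $\hat\zeta$ is the average of $\zeta$ over the scenarios through its node. Let $a_h$ be the expectation of $|\hat\zeta|$ at a node of stage $T-h$, given that no jump has occurred in its history. Then

$$v-\mathbb E[\hat v]=\sum_{h=1}^{T-1}\frac h{T-1}\,a_h.\tag{17}$$

Call a descendant of such a node a *jump node* if it carries the first nonzero value on its path. Each descendant is a jump node with probability $1/h$. A jump node $j$ stages down contributes $\pm N^{-j}$ to $\hat\zeta$. Given the positions of the jump nodes, these signs are independent and symmetric. By Jensen's inequality $a_h\geqslant\mathbb E[N^{-J}]$, where $J$ is the least depth of a jump node.

Let $1\leqslant j\leqslant\log_Nh$ and $z:=N^j/h\leqslant1$. The union bound gives $\mathbb P(J<j)\leqslant\sum_{i<j}N^i/h\leqslant z$. Given $J\geqslant j$, the $N^j$ nodes at depth $j$ are jump nodes independently, each with probability at least $1/h$. Hence

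$$\mathbb P(J=j)\geqslant(1-z)(1-e^{-z})\geqslant z(1-3z/2).$$

The sum of $N^j$ over these $j$ is at most $2h$, so

$$h\,a_h\geqslant\sum_{j=1}^{\lfloor\log_Nh\rfloor}\left(1-\frac{3N^j}{2h}\right)\geqslant\log_Nh-4.$$

Since $(T-1)!\geqslant(T/e)^{T-1}$, the bias (17) is at least $\log_N(T/e)-4\geqslant\log_NT-6$.

*Part* (ii). Inequality (15) used only that each scenario is distributed as $\xi$, so it remains valid. Take $k=0$ and apply Hoeffding's averaging device [5]. Index the scenarios through a stage-$t$ node by $(\mathbb Z/N\mathbb Z)^{T-t}$, and partition them into the cosets of the diagonal. Given the history of the node, each coset consists of $N$ independent scenarios. Since $\mathbb E_t\eta_t=0$ and $\mathbb E\|\eta_t\|^2\leqslant1$, the average of $\eta_t$ over a coset has expected norm at most $N^{-1/2}$. The same is then true of $\hat\eta_t$, which proves the upper bound.

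For the lower bound let $\Phi(y,\xi):=-\xi_Ty_{T-1}$, where $\xi_T=\pm1$ with equal probabilities and the other data are constant. Then $v=0$ and $\hat v=-(T-1)|\bar\xi|$, where $\bar\xi$ is the mean of the $N$ signs sampled for the last stage. Hölder's inequality gives $\mathbb E|\bar\xi|\geqslant(\mathbb E\bar\xi^2)^{3/2}/(\mathbb E\bar\xi^4)^{1/2}\geqslant(3N)^{-1/2}$. □

## 5. Discussion

The estimates above split the error of the SAA method into the value of a limited foresight and a sampling error. The first depends only on the true problem and the schedule. The second involves the later branching numbers only through products of consecutive ones. For example, (6) gives a binary tree the same guarantee relative to $v_k$ as a tree with $2^{k+1}$ children at every $(k+1)$st stage and no branching in between. This effect requires fresh samples. By Theorem 3, the two sampling strategies that share estimate (2) can have biases that grow logarithmically and linearly in $T$, respectively, on the same class of problems.

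The same reasoning applies to optimal stopping. Take a payoff process with continuous paths and values in $[0,1]$, and $T$ equally spaced exercise dates in a fixed time interval. Apply (3) to one minus the payoff, with $K=N=2$ and $k=\lceil2\log_2T\rceil$. The sampling term is at most $T^{-1/2}$. Stopping $k$ dates late loses at most the expected modulus of continuity over a time $O(T^{-1}\log T)$, which tends to zero. Hence the bias of the high estimator of Broadie and Glasserman [1] vanishes as the grid is refined, with only two children per node.

These results do not remove the exponential growth of the number of scenarios, and they are consistent with the lower bounds of [12]. When one stage of foresight is already valuable, as in Example 1 with $k=0$, a thin tree has a large bias. The accumulation of bias when a control acts on the noise of a discretized diffusion is studied in [7].

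Our assumptions concern the total cost, whereas those of [17] concern the cost-to-go functions, so the constants in (2) and (11) are not directly comparable. For nonconvex ramp problems of fixed dimension, Theorem 3 and (14) place the asymptotic coefficient of $\log_NT$ between 1 and 3. We have not determined its value.

## 6. Appendix

**Proof of Theorem 1.** Let $\Lambda$ be the supremum in (5). We may assume that it is finite.

*Step 1: a pathwise bound.* For $s=1,\dots,T+1$, let $r(s)$ be the number of indices $t$ with $\tau(t)<s$. Thus $x_{[r(s)]}$ are the decisions that a policy in $\Pi_\tau$ takes before seeing $\xi_s$. Note that $r(s)\leqslant s-1$ and $r(T+1)=T-1$. Starting from $W_{T+1}:=e^{-\lambda F}$, define backward in $s$

$$V_s(x_{[r(s)]},\xi_{[s]}):=\max_{x_t:\ \tau(t)=s}W_{s+1}(x_{[r(s+1)]},\xi_{[s]}),\qquad 1\leqslant s\leqslant T,$$

$$W_s(x_{[r(s)]},\xi_{[s-1]}):=\mathbb E\big[V_s(x_{[r(s)]},\xi_{[s]})\,\big|\,\xi_{[s-1]}\big],\qquad 2\leqslant s\leqslant T.$$

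If no $t$ has $\tau(t)=s$, the first line means $V_s=W_{s+1}$. These functions are positive. They are almost surely finite because $\sum_xe^{-\lambda F(x,\xi)}$ is integrable. Choosing the first maximizer at each step defines a policy $\pi\in\Pi_\tau$ with $\mathbb E[e^{-\lambda F^\pi}]=V_1$. Hence $\log V_1\leqslant\Lambda$.

For $s=2,\dots,T$ put $g_s:=\log(V_s/W_s)$. For every fixed $x$,

$$\mathbb E\big[\exp g_s(x_{[r(s)]},\xi_{[s]})\,\big|\,\xi_{[s-1]}\big]=1.\tag{18}$$

Since $W_{s+1}\leqslant V_s$, telescoping gives $-\lambda F\leqslant\Lambda+g_2+\dots+g_T$ for all $x$, almost surely. It follows that

$$-\lambda\hat v\leqslant\Lambda+\Gamma,\tag{19}$$

where $\Gamma$ is the maximum, over all decisions on the tree, of the scenario average of $g_2+\dots+g_T$.

*Step 2: smoothing.* For a function $q$ on $\mathscr X_t$ let

$$S_tq:=\frac1{M_t}\log\left(\frac1{K_t}\sum_{x_t\in\mathscr X_t}e^{M_tq(x_t)}\right),$$

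with $S_tq:=\max q$ if $M_t=\infty$. The operator $S_t$ leaves constants unchanged, and

$$\max q\leqslant S_tq+(\log K_t)/M_t.\tag{20}$$

Cut the tree at stage $s$. At a node $u$ of stage $s$, let $U^s_u(x_{[s-1]})$ be $g_2+\dots+g_s$ evaluated on the history of $u$. At a node $u$ of stage $t<s$, let

$$q^s_u(x_{[t]}):=\frac1{N_t}\sum_{c\text{ child of }u}U^s_c(x_{[t]}),\qquad U^s_u(x_{[t-1]}):=S_t\big[q^s_u(x_{[t-1]},\cdot)\big].\tag{21}$$

Let $\Psi_s$ be the value of $U^s$ at the root, so that $\Psi_1=0$. The number $\Gamma$ is computed by the recursion (21) for $s=T$, with the maximum in place of $S_t$. By (20),

$$\Gamma\leqslant\Psi_T+\kappa.\tag{22}$$

*Step 3: adding one stage to the tree.* Fix $s\geqslant2$, and let $\mathscr G$ be the sigma algebra generated by the first $s-1$ stages of the tree. Extend $U^{s-1}$ to the nodes of stage $s$ by giving each the value at its parent. Since $S_{s-1}$ leaves constants unchanged, $U^{s-1}$ then satisfies the recursion (21) at every stage $t<s$. It is also $\mathscr G$-measurable.

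Put $\Delta_u:=U^s_u-U^{s-1}_u$ and $B_t:=N_t\cdots N_{s-1}$, with $B_s:=1$. We claim that for every node $u$ of stage $t\leqslant s$ and every fixed $x_{[t-1]}$,

$$\mathbb E\big[e^{B_t\Delta_u(x_{[t-1]})}\,\big|\,\mathscr G\big]\leqslant1.\tag{23}$$

For $t=s$ this is (18). Suppose that it holds at stage $t+1$. Fix a node $u$ of stage $t$ and decisions $x_{[t-1]}$, and let

$$\delta(x_t):=q^s_u(x_{[t]})-q^{s-1}_u(x_{[t]})=\frac1{N_t}\sum_c\Delta_c(x_{[t]}).$$

Given $\mathscr G$, the variables $\Delta_c(x_{[t]})$ depend on disjoint sets of stage-$s$ nodes, so they are independent. As $B_t=N_tB_{t+1}$, the induction hypothesis gives

$$\mathbb E\big[e^{B_t\delta(x_t)}\,\big|\,\mathscr G\big]\leqslant1,\qquad\forall x_t\in\mathscr X_t.\tag{24}$$

If $\tau(t)\geqslant s$, then none of $g_2,\dots,g_s$ depends on $x_t$, and neither do $q^s_u$ and $q^{s-1}_u$. Thus $\Delta_u=\delta$, and (23) follows from (24).

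If $\tau(t)<s$, then $M_t\leqslant B_t<\infty$. Let $p$ be the probability distribution on $\mathscr X_t$ proportional to $\exp\{M_tq^{s-1}_u(x_{[t-1]},\cdot)\}$. It is $\mathscr G$-measurable. By the definition of $S_t$ and Jensen's inequality,

$$e^{B_t\Delta_u}=\left(\sum_{x_t}p(x_t)e^{M_t\delta(x_t)}\right)^{B_t/M_t}\leqslant\sum_{x_t}p(x_t)e^{B_t\delta(x_t)}.$$

Again (23) follows from (24), and the claim is proved.

*Step 4: conclusion.* At the root $B_1\geqslant N_1$, so (23) and Jensen's inequality give $\mathbb E[e^{N_1(\Psi_s-\Psi_{s-1})}\,|\,\mathscr G]\leqslant1$. Thus $e^{N_1\Psi_s}$ is a supermartingale in $s$, and $\mathbb E[e^{N_1\Psi_T}]\leqslant1$. With (19) and (22), this proves (5).

Under (A1) we have $\Lambda\leqslant-\lambda v_\tau+\sigma^2\lambda^2/2$. By (5) and Jensen's inequality, $\mathbb E[\hat v]\geqslant v_\tau-\sigma^2\lambda/2-\kappa/\lambda$, and optimizing over $\lambda$ gives (6). Finally, (5) and Markov's inequality with $\lambda=\varepsilon/\sigma^2$ give (7). □
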